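# Feature selection by maximal estimated mutual information when the number of relevant factors is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozhevin's procedure maximizes a $k$-nearest neighbor estimate of mutual information over feature sets of a given cardinality. We determine when the cardinality can be left free, with no penalty or threshold. The features are independent standard Gaussian and fixed in number, and both relevant and irrelevant ones are present. The logarithms of the class probabilities have bounded derivatives of orders one to three, and $n^a\le k\le n^{1-a}$ for some $a>0$. The maximizer is consistent for the minimal relevant set in all such models if and only if $k/(n^{1/3}\log n)\to\infty$. For $k\propto n^\alpha$ with $\alpha<1/3$, it is inconsistent in every such model with at most three relevant features. In logistic regression with four or more relevant features, every $\alpha\in(0,1)$ gives consistency.

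**Keywords:** feature selection, mixed model, mutual information, nearest neighbors, logistic regression.

## 1. Introduction

Mutual information is a common criterion for choosing explanatory variables, see, e.g., [13]. This paper concerns the procedure of Kozhevin [11], which uses the nearest neighbor estimates of Bulinski and Kozhevin [3], [4].

In the mixed model, a vector $X$ of features has a density in $\mathbb R^d$ and a response $Y$ takes values in a finite set $M$. Put $p_y(x)=\mathsf P(Y=y|X=x)$. For $L\subset\{1,\dots,d\}$, let $X_L$ consist of the components of $X$ with indices in $L$.

**Definition 1** ([11]). *A set $L$ is relevant if $\mathsf P(Y=y|X_L)=p_y(X)$ a.s. for all $y\in M$.*

The information $I(X_L;Y)=H(Y)-H(Y|X_L)$ is maximal exactly on the relevant sets. In [11] its estimate is maximized over sets of a prescribed cardinality, using $n$ observations and $k\propto n^\alpha$ neighbors. Under regularity conditions the maximizer is relevant with probability tending to one, provided a relevant set of that cardinality exists.

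*Does the procedure need to be told the cardinality?* The true information takes the same value on all supersets of a relevant set, so the choice among them is made entirely by the errors of the estimate. An irrelevant coordinate enlarges the neighborhoods, which increases the smoothing bias. It also changes the random error. The question is which effect prevails.

We answer this for the design $X\sim N(0,I_d)$ used in the experiments of [11], with $d$ fixed, smooth class probabilities as in Section 2, and $n^a\le k\le n^{1-a}$. Let $m$, $1\le m<d$, be the size of the minimal relevant set.

- Unconstrained maximization is consistent in all these models if and only if $k/(n^{1/3}\log n)\to\infty$ (Theorem 2).
- For given $m$ and $k\propto n^\alpha$, the critical exponent over these models is $\min\{1/3,\,2/(m+3)\}$ (Theorem 3).
- In logistic regression with $m\le3$ and $\alpha<1/3$, the selected set has a nondegenerate limit law. With $m\ge4$, every $\alpha\in(0,1)$ gives consistency (Theorems 3 and 4).

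Stopping at the maximum of a nearest neighbor information estimate was examined numerically in [9] and found unreliable. Zhang [14] proved consistency of cross-validation for the number of covariates in kernel regression, with the bandwidth also chosen from the data. The idea that dimension can act as its own penalty goes back at least to that paper. The nearest neighbor procedures of [1] and [6] are proved to select a sufficient set, and Azadkia and Chatterjee [1, Section 6] point out that their theorem does not control its size. We know of no earlier necessary and sufficient condition on $k$ for exact selection without a penalty.

Expansions of the nearest neighbor classification risk were obtained in [12] and [5]. The role of the tails in dimensions up to four was identified in [5], where the bounds in those dimensions lose an arbitrarily small power of $n$. That loss is too large here, since the biases we compare can differ by only a power of $\log n$. The main step of our proof is a direct comparison of these biases (Lemma 5). The form of the limiting variance in Theorem 1 is familiar from generalized likelihood ratio tests [8].

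## 2. Identification of the minimal relevant set

Let $(X^i,Y^i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. For nonempty $L$, let $N_i$ be the set of indices of the $k$ Euclidean nearest neighbors of $X^i_L$ among the other points $X^j_L$. The estimate of $H(Y|X_L)$ from [3] is
$$\widehat H_L=-\frac1n\sum_{i=1}^n\log\frac{\xi_i+1}{k},\qquad \xi_i=|\{j\in N_i:Y^j=Y^i\}|.$$
The estimate of $I(X_L;Y)$ is $-\widehat H_L$ plus a term not depending on $L$. We therefore study any choice of
$$\widehat S_n\in\arg\min_{\varnothing\ne L\subset\{1,\dots,d\}}\widehat H_L .$$

Let $S$ be the set of coordinates on which at least one $p_y$ depends, and put $m=|S|$.

**Definition 2.** *A model is admissible if $X\sim N(0,I_d)$, $1\le m<d$, and each $\log p_y$ belongs to $C^3(\mathbb R^d)$ and has bounded partial derivatives of orders $1,2,3$.*

In an admissible model, $L$ is relevant if and only if $L\supset S$. The procedure is called *consistent* if $\mathsf P(\widehat S_n=S)\to1$. An example is the *logistic model*, in which $X\sim N(0,I_d)$, $M=\{0,1\}$,
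$$p_1(x)=(1+\exp\{-(w,x)-w_0\})^{-1},$$
and $w$ has $m$ nonzero components, $1\le m<d$.

The model is fixed as $n\to\infty$. Positive constants $c,C$ may depend on it and change from line to line, and inequalities are meant for large $n$. Admissibility gives
$$|\partial^\nu p_y|\le Cp_y\ \ (1\le|\nu|\le3),\qquad p_y(x')\le e^{C\|x-x'\|}p_y(x),\qquad 1/p_y(x)\le Ce^{C\|x\|}.\tag{1}$$
By averaging, the conditional probabilities of $Y$ given any $X_L$ also satisfy (1).

Throughout we assume
$$n^a\le k=k(n)\le n^{1-a}\quad\text{for some }a>0.\tag{2}$$
As in [11], $k\propto n^\alpha$ means $cn^\alpha\le k\le Cn^\alpha$. Put
$$\varepsilon=k/n,\qquad t=\sqrt{2\log(1/\varepsilon)}\asymp\sqrt{\log n},\qquad \mathcal Ap=\Delta p-2(x,\nabla p).$$

In $\mathbb R^D$, let $\gamma$ be the standard Gaussian measure, $\varphi$ its density, $v_D$ the volume of the unit ball, and $\chi$ the indicator of the centered ball of volume one. Define
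$$\sigma_D^2=\frac{|M|-1}{2}\int_{\mathbb R^D}(2\chi-\chi*\chi)^2dx>0,\qquad
\beta_D=\begin{cases}\varepsilon t^{-3},&D\le4,\\ \varepsilon^{4/D},&D\ge5.\end{cases}$$
For $D\ge m$ we may regard $p_y$ as a function on $\mathbb R^D$. Set $\Lambda_D=0$ for $D\le3$, and
$$\Lambda_D=\frac{v_D^{-2/D}}{4(D+2)}\int_{\mathbb R^D}\varphi^{1-2/D}\sum_y\frac{\mathcal Ap_y}{p_y}\,dx,\qquad D\ge4 .$$

## 3. Main results

All conclusions about selection follow from one expansion, which is proved in Sections 4 and 5.

**Theorem 1.** *Let the model be admissible and let (2) hold. If $L$ is not relevant, then $\widehat H_L\to H(Y|X_L)>H(Y|X)$ in probability. If $L$ is relevant, $D=|L|$ and $D_*=\max\{D,4\}$, then*
$$\widehat H_L=\ell_n+c_n+b_L+\frac{\varepsilon^{2/D_*}}{k}\bigl(\Lambda_D+o(1)\bigr)+\frac{G_{n,L}}{\sqrt{nk}}+o_{\mathsf P}(\beta_D).\tag{3}$$
*Here $\ell_n=-n^{-1}\sum_i\log p_{Y^i}(X^i)$, and the numbers $c_n=O(1/k)$ do not depend on $L$. The variables $G_{n,L}$ and the numbers $b_L=b_L(n)\ge0$ have the following properties.*

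*(a) The $G_{n,L}$, $L\supset S$, converge jointly in law to independent variables $G_L\sim N(0,\sigma^2_{|L|})$.*

*(b) $b_L=O(\varepsilon^\theta)$ whenever $0<\theta<1$ and $\theta\le4/D$.*

*(c) If $L\ne S$, then $b_L\ge c\beta_D$ and $b_S=o(b_L)$. If also $D=4$, then $b_L\ge c\varepsilon t$.*

*(d) In the logistic model, $b_L=O(\varepsilon t^{2D-7})$ for $D=2,3$.*

Note that $(nk)^{-1/2}=\varepsilon^{1/2}/k$. Hence, for $L\supsetneq S$,
$$\widehat H_L-\widehat H_S=b_L(1+o_{\mathsf P}(1))+
\begin{cases}(nk)^{-1/2}\bigl(G_{n,L}-G_{n,S}+\Lambda_D+o(1)\bigr),&D\le4,\\[2pt] k^{-1}\varepsilon^{2/D}\bigl(\Lambda_D+o_{\mathsf P}(1)\bigr),&D\ge5.\end{cases}\tag{4}$$
The probability that $\widehat S_n$ is not relevant tends to zero, so only these differences matter.

**Theorem 2.** *Assume (2). If $k/(n^{1/3}\log n)\to\infty$, the procedure is consistent in every admissible model. Otherwise it is inconsistent in every logistic model with $m=1$.*

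*Proof.* Let $L\supsetneq S$. For $D\le4$, Theorem 1(c) gives
$$\sqrt{nk}\,b_L\ge c\sqrt{nk}\,\varepsilon t^{-3}\asymp\Bigl(\frac{k}{n^{1/3}\log n}\Bigr)^{3/2}.\tag{5}$$
For $D\ge5$ it gives $k\varepsilon^{-2/D}b_L\ge ck\varepsilon^{2/D}\ge c(k^3/n)^{1/2}$. Under the first hypothesis both bounds tend to infinity, so (4) is positive with probability tending to one.

Otherwise $k\le Cn^{1/3}\log n$ along a subsequence. Take a logistic model with $m=1$ and $L=S\cup\{j\}$, $j\notin S$. By Theorem 1(d) and the relation in (5), $\sqrt{nk}\,b_L$ is bounded along this subsequence. By Theorem 1(a) and (4), $\mathsf P(\widehat H_L<\widehat H_S)$ stays away from zero along it. □

**Theorem 3.** *Let the model be admissible and $k\propto n^\alpha$, $0<\alpha<1$. Put $\alpha_m=\min\{1/3,\,2/(m+3)\}$.*

*(a) The procedure is consistent if $\alpha>\alpha_m$, and also if $m=3$, $\alpha=1/3$.*

*(b) If $m\le3$ and $\alpha<1/3$, then $\limsup_n\mathsf P(\widehat S_n=S)<1$. If, in addition, $\Lambda_D>0$ for all $5\le D\le d$, then $\widehat S_n$ converges in law to*
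$$\arg\min\{G_L+\Lambda_{|L|}:\ L\supset S,\ |L|\le4\}.$$

*(c) Let $m\ge4$. If $\Lambda_D>0$ for all $m<D\le d$, the procedure is consistent for every $\alpha$. If $\Lambda_{m+1}<0$ and $\alpha<\alpha_m$, then $\mathsf P(\widehat S_n=S)\to0$. Admissible models with $\Lambda_{m+1}<0$ exist for all $d>m\ge4$.*

*Proof.* For $D\ge5$ we have $b_L\asymp\varepsilon^{4/D}$. So the ratio of $b_L$ to $k^{-1}\varepsilon^{2/D}$ is of order
$$k\varepsilon^{2/D}\asymp n^{(\alpha(D+2)-2)/D}.\tag{6}$$

(a) For $m\le3$ and $\alpha>1/3$, apply Theorem 2. For $m\ge4$, the quantity (6) tends to infinity for all $D\ge m+1$. For $m=3$ and $\alpha=1/3$, it does so for $D\ge5$, while for $D=4$ we have $\sqrt{nk}\,b_L\ge ct\to\infty$.

(b) For $|L|\le4$, Theorem 1(b) with $\theta$ close to one gives $\sqrt{nk}\,(b_L+\beta_D)\to0$. Thus the variables $\sqrt{nk}(\widehat H_L-\ell_n-c_n)$ converge jointly to $G_L+\Lambda_{|L|}$. Since $m<\min\{d,4\}$, this proves the first claim. If $D\ge5$ and $\Lambda_D>0$, then $\sqrt{nk}(\widehat H_L-\widehat H_S)\to+\infty$ in probability by (4). This proves the second claim.

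(c) The first two claims follow from (4) and (6). For the last one, let $D\ge4$ and let $Z\sim N(0,\frac D{D-2}I_D)$, whose density is proportional to $\varphi^{1-2/D}$. Integration by parts gives $\mathsf E(Z,\nabla u(Z))=\frac D{D-2}\mathsf E\Delta u(Z)$. Therefore $\Lambda_D$ is a positive multiple of
$$\mathsf E\sum_y\frac{\mathcal Ap_y}{p_y}(Z)=\mathsf E\sum_y\Bigl(\|\nabla\log p_y\|^2-\frac{D+2}{D-2}\,\Delta\log p_y\Bigr)(Z).\tag{7}$$
Take $M=\{0,1\}$ and $p_1=\frac14-\eta u$, where $u=\exp\{-\|x_S\|^2/2\}$. Then (7) equals $-\frac83\eta\,\mathsf E\mathcal Au(Z)+O(\eta^2)$, and
$$\mathsf E\mathcal Au(Z)=\frac{D+2}{D}\,\mathsf E\|Z_S\|^2u(Z)>0.$$
So $\Lambda_D<0$ for small $\eta>0$. □

For the model simulated in [11] the answer is complete.

**Theorem 4.** *In the logistic model with $k\propto n^\alpha$, $0<\alpha<1$, the procedure is consistent if and only if $\alpha>1/3$, or $m\ge4$, or $m=3$ and $\alpha=1/3$. If $m\le3$ and $\alpha<1/3$, the limit law of Theorem 3(b) holds.*

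*Proof.* The functions $\log p_y$ are concave and nonconstant. By (7), $\Lambda_D>0$ for all $D\ge\max\{m,4\}$. Theorem 3 now covers every case except $m\le2$, $\alpha=1/3$. In that case take $L=S\cup\{j\}$, $j\notin S$. Theorem 1(d) gives $b_L=o(\varepsilon)$, and $\varepsilon\asymp(nk)^{-1/2}$. Hence $\mathsf P(\widehat H_L<\widehat H_S)\to1/2$ by (4). □

## 4. Bias of the estimate

Fix a nonempty $L$ and put $D=|L|$. In Sections 4 and 5 we write $X^i$ for $X^i_L$, and $p_y$ for the conditional probabilities given $X_L$. The quantity $\ell_n$ is formed from these. They satisfy (1), and for relevant $L$ they are the original ones.

Write $X=X^1$. Let $r$ be the distance from $X$ to its $(k+1)$-th nearest neighbor, and let $V=\gamma(B(X,r))$. We use the following standard facts.

- $V$ is independent of $X$ and has the Beta$(k+1,n-k-1)$ law. In particular, $V/\varepsilon\to1$ with all moments, and $\mathsf P(V\notin[\varepsilon/2,2\varepsilon])\le Ce^{-ck}$.
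- Given $(X,Y^1,r)$, the $k$ nearest observations, taken in random order, are i.i.d. Their law is that of an observation conditioned to fall in $B(X,r)$.

The symbol $\mathcal E$ denotes any factor of the form $C\exp\{C(\|X\|+r)\}$.

**Lemma 1.** *If $0\le\theta<1$ and $\theta\le s/D$, then $\mathsf E\,\mathcal Er^s\le C\varepsilon^\theta$.*

*Proof.* By the symmetry of a ball,
$$\gamma(B(x,r))=\varphi(x)\int_{\|u\|\le r}\cosh\bigl((x,u)\bigr)e^{-\|u\|^2/2}du\ge c\,\varphi(x)\min\{r,1\}^D.\tag{8}$$
Define $\varrho$ by $\gamma(B(0,\varrho))=V$, so that $r\le\|X\|+\varrho$. Since $r^s\le\min\{r,1\}^{D\theta}e^{sr}$, we get
$$\mathcal Er^s\le Ce^{C\|X\|}\varphi(X)^{-\theta}\cdot V^\theta e^{C\varrho}.$$
The first factor is integrable because $\theta<1$, and it is independent of the second. The density of $V$ is at most one on $[1/2,1]$, so all exponential moments of $\varrho$ are bounded. The Cauchy–Schwarz inequality gives $\mathsf EV^\theta e^{C\varrho}\le C\varepsilon^\theta$. □

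Let $\bar p_y(x,r)$ be the $\gamma$-average of $p_y$ over $B(x,r)$. Let $p_y''(x)$ be the second derivative of $p_y$ at $x\neq0$ in the direction $x/\|x\|$.

**Lemma 2.** *There is $\kappa=\kappa(x,r)\in[0,r^2]$ such that*
$$\Bigl|\bar p_y-p_y-\frac\kappa2\mathcal Ap_y\Bigr|\le\frac{r^2}2|p_y''|+Cr^3e^{Cr}p_y .\tag{9}$$
*If $r(1+\|x\|)\le C_0$, then $\kappa\ge c(C_0)r^2$. For fixed $x$, $(\bar p_y-p_y)/r^2\to\mathcal Ap_y/(2D+4)$ as $r\to0$.*

*Proof.* We have $\bar p_y=\mathsf Ep_y(x+U)$, where $U$ has density proportional to $e^{-(x,u)-\|u\|^2/2}$ on $\{\|u\|\le r\}$. The logarithm of the normalizing integral is a function $\Psi(\rho)$ of $\rho=\|x\|$, with $\Psi'(0)=0$. Put $\kappa=\Psi'(\rho)/\rho$. Differentiating in $x$ gives
$$\mathsf EU=-\kappa x,\qquad \mathsf EUU^{\top}=\kappa I+\kappa_1\,xx^\top/\rho^2,\qquad \kappa_1=\mathsf E(U,x/\rho)^2-\kappa.$$

Now $\Psi''$ is the variance of one coordinate of $U$, and $\kappa$ is the average of $\Psi''$ over $[0,\rho]$. Hence $0\le\kappa\le r^2$ and $|\kappa_1|\le r^2$. If $r(1+\rho)\le C_0$, the densities involved are comparable with the uniform one, so $\kappa\ge cr^2$. As $r\to0$, we have $\kappa/r^2\to1/(D+2)$ and $\kappa_1/r^2\to0$. Taylor's formula and (1) finish the proof. □

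Evaluate $p_y$ and $\bar p_y$ at $(X,r)$, and put $\eta_y=\bar p_y/p_y-1$. Then $|\eta_y|\le\mathcal Er^2$ and $|\log(1+\eta_y)|\le Cr$. Define
$$b_L=\mathsf E\sum_yp_y\log\frac{p_y}{\bar p_y}=\mathsf E\sum_yp_y\bigl(\eta_y-\log(1+\eta_y)\bigr).$$
Each summand on the right lies between
$$ce^{-Cr}(\bar p_y-p_y)^2/p_y\quad\text{and}\quad Ce^{Cr}(\bar p_y-p_y)^2/p_y.\tag{10}$$
So $b_L\le\mathsf E\,\mathcal Er^4$, and Lemma 1 proves Theorem 1(b).

If $L$ is relevant, some $\mathcal Ap_y$ is not identically zero, because
$$\int\|\nabla p_y\|^2e^{-\|x\|^2}dx=-\int p_y\,\mathcal Ap_y\,e^{-\|x\|^2}dx.$$
Also $r^D/\varepsilon\to1/(v_D\varphi(X))$ in probability. Lemma 2 and Fatou's lemma then give $b_L\ge c\varepsilon^{4/D}$. Together with (b), this proves Theorem 1(c) for $D\ge5$.

**Lemma 3.** *We have*
$$\mathsf E(\widehat H_L-\ell_n)=c_n+b_L+k^{-1}\varepsilon^{2/D_*}(\Lambda_D+o(1)),$$
*where $c_n=O(1/k)$ is the same for all relevant $L$. If $L$ is not relevant, $\Lambda_D$ is computed from the probabilities given $X_L$.*

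*Proof.* Put $\psi(u)=-\mathsf E\log\frac{\mathrm{Bin}(k,u)+1}{ku}$ for $0<u\le1$. Conditionally on $(X,r)$ and $Y^1=y$, the count $\xi_1$ is $\mathrm{Bin}(k,\bar p_y)$. Therefore
$$\mathsf E(\widehat H_L-\ell_n)=b_L+\mathsf E\sum_yp_y\psi(\bar p_y).$$

With $j=\mathrm{Bin}(k-1,u)+1$, we have $\psi'(u)=1/u-k\,\mathsf E\log(1+1/j)$. Use
$$\log\Bigl(1+\frac1j\Bigr)=\frac1j-\frac1{2j(j+1)}+O\Bigl(\frac1{j(j+1)(j+2)}\Bigr)$$
and
$$\mathsf E\frac1{j\cdots(j+\nu-1)}=\frac{\mathsf P(\mathrm{Bin}(k+\nu-1,u)\ge\nu)}{k\cdots(k+\nu-1)\,u^\nu}.$$
The last probability is $1-O((ku)^{-2})$ for $\nu=1$ and $1-O((ku)^{-1})$ for $\nu=2$. Thus, uniformly in $u$,
$$\psi'(u)=\frac1{2ku^2}+O\Bigl(\frac1{k^2u^3}\Bigr).$$

Put $c_n=\mathsf E\sum_yp_y\psi(p_y)$. Since $\psi(1)=O(1/k)$, we have $\psi(u)=O(1/(ku^2))$, and so $c_n=O(1/k)$ by (1). Further,
$$\mathsf E\sum_yp_y\bigl(\psi(\bar p_y)-\psi(p_y)\bigr)=\frac1{2k}\,\mathsf E\sum_y\frac{\eta_y}{1+\eta_y}+O\bigl(k^{-2}\,\mathsf E\,\mathcal Er^2\bigr).$$
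For $D\le3$ this is $O(\varepsilon^{2/3}/k)=o(\varepsilon^{1/2}/k)$ by Lemma 1. For $D\ge4$, Lemma 1 shows that $\varepsilon^{-2/D}\mathcal Er^2$ is bounded in $L^{3/2}$. So the limit in Lemma 2 can be taken under the expectation, which yields $\Lambda_D$. □

For $D\le4$ the size of $b_L$ depends on the tails. Define $\tau_D$ by $\varphi(x)=\varepsilon t^D$ for $\|x\|=\tau_D$, $x\in\mathbb R^D$. Then $\tau_D=t-O(t^{-1}\log t)$.

**Lemma 4.** *If $D\le3$, then $b_L\le C\varepsilon t^{D-4}K_D+Ce^{-ck}$, where*
$$K_D=\sum_y\int_{\mathbb R^D}\exp\Bigl\{-\frac t9\bigl|\|x\|-\tau_D\bigr|\Bigr\}\,\frac{(\mathcal Ap_y)^2+(p_y'')^2+t^{-2}p_y^2}{p_y}\,dx .$$

*Proof.* By Lemma 1 and the Cauchy–Schwarz inequality, the event $V\notin[\varepsilon/2,2\varepsilon]$ contributes at most $Ce^{-ck}$. Off this event, let $X=x$ and put
$$s=t(\|x\|-\tau_D),\qquad z=\varepsilon t^D/\varphi(x)=\exp\{(\|x\|^2-\tau_D^2)/2\}.$$

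If $s\le0$, then $z\le e^{-|s|/3}$, and (8) gives $r\le Cz^{1/D}/t$. Hence
$$\varphi r^4\le C\varepsilon t^{D-4}z^{4/D-1}\le C\varepsilon t^{D-4}e^{-|s|/9}.$$

If $s>0$, then $\varphi(x)\le\varepsilon t^De^{-s/2}$. The ball $B(x,(s+C)/t)$ contains a ball of radius $C/t$ centered on the sphere of radius $\tau_D$. By (8) its mass exceeds $2\varepsilon$ if $C$ is large, so $r\le(s+C)/t$.

In both cases
$$\varphi(x)\,r^4(1+tr)^2e^{Cr}\le C\varepsilon t^{D-4}e^{-|s|/9}.$$
Combine this with (9) and (10). □

In the logistic model, rotate so that $w$ is parallel to the first axis. Then
$$\bigl((\mathcal Ap_y)^2+(p_y'')^2\bigr)/p_y\le Ce^{-c|x_1|}.$$
For $D=2,3$, the integral of this bound over a sphere of radius $\rho$ is $O(1+\rho^{D-2})$. The term with $t^{-2}$ contributes $O(t^{D-4})$ to $K_D$. Thus $K_D=O(t^{D-3})$, which proves Theorem 1(d).

The next lemma completes the proof of Theorem 1(c).

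**Lemma 5.** *Let $L\supsetneq S$ and $D\le4$. Then $b_L\ge c\varepsilon t^{-3}$ and $b_S=o(b_L)$. If $D=4$, then $b_L\ge c\varepsilon t$.*

*Proof.* **Step 1: a lower bound for $b_L$.** Write points of $\mathbb R^D$ as $(x,z)$, where $x\in\mathbb R^m$ carries the relevant coordinates. In this proof $p_y''(x)$ is the radial derivative in $\mathbb R^m$. The radial second derivative in $\mathbb R^D$ equals $p_y''(x)\|x\|^2/\|(x,z)\|^2$, and $\mathcal Ap_y$ is the same in both spaces.

Suppose $V\in[\varepsilon/2,2\varepsilon]$ and $t/2\le\|(x,z)\|\le\tau_D$. By (8), $r\le C/t$. Hence $r^D\asymp\varepsilon/\varphi$ and $\kappa\asymp r^2$. Now (9) gives $|\bar p_y-p_y|\ge cr^2F_y(x)$, where
$$F_y(x)=\bigl(|\mathcal Ap_y|-C_1t^{-2}\|x\|^2|p_y''|-C_1t^{-1}p_y\bigr)_+ .$$
By (10),
$$b_L\ge c\sum_y\int_{t/2\le\|(x,z)\|\le\tau_D}\varphi\,(\varepsilon/\varphi)^{4/D}\,\frac{F_y(x)^2}{p_y(x)}\,dx\,dz.\tag{11}$$

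On the shell $\tau_D-1/t\le\|(x,z)\|\le\tau_D$, the weight $\varphi(\varepsilon/\varphi)^{4/D}$ is of order $\varepsilon t^{D-4}$. For $\|x\|\le\tau_D-1/t$, the $z$-section of this shell has measure at least $c/t$. Since $D\ge m+1$,
$$b_L\ge c\varepsilon t^{m-4}J,\qquad J=\sum_y\int_{\|x\|\le\tau_D-1/t}\frac{F_y^2}{p_y}\,dx .$$
As $F_y\to|\mathcal Ap_y|$ pointwise, $\liminf J>0$. Thus $b_L\ge c\varepsilon t^{-3}$.

If $D=4$, the weight in (11) equals $\varepsilon$. Integrating over $x$ in a suitable fixed ball and over $t/2\le\|z\|\le2t/3$ gives $b_L\ge c\varepsilon t$. So in all cases
$$b_L\ge c\varepsilon t^{m-4}(J+t^{m-2}).$$
By Lemma 4 applied to $S$, it remains to prove $K_m=o(J+t^{m-2})$.

**Step 2: reduction to rays.** The weight in $K_m$ is concentrated on a shell of width $1/t$. We show that if the integrand is large there, it stays large on a much longer segment just inside the shell.

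Put $h=t^{-7/8}$. Both $\tau_m$ and $\tau_D-1/t$ lie within $h/2$ of $t$. The region $|\|x\|-t|>h$ contributes $O(\exp\{-ct^{1/8}\})$ to $K_m$.

Fix $y$ and a unit vector $\omega\in\mathbb R^m$, and let $P=p_y(t\omega)$. On $I=[t-1,t+h]$ define
$$g(\rho)=p_y(\rho\omega)/P,\qquad \zeta(\rho)=\mathcal Ap_y(\rho\omega)/P .$$
By (1), uniformly in $\omega$, we have $g\asymp1$ and the derivatives $g',g'',g'''$ are bounded. The function $\zeta+2\rho g'=\Delta p_y(\rho\omega)/P$ is also bounded, together with its derivative. Put
$$A=\max_{|\rho-t|\le h}(|\zeta|+|g''|),\qquad T=\int_{t-1}^{t-h}\bigl(|\zeta|-C_1|g''|-C_1g/t\bigr)_+^2d\rho .$$
In polar coordinates, this ray contributes at most $CPt^{m-2}(A^2+t^{-2})$ to the remaining part of $K_m$. It contributes at least $cPt^{m-1}T$ to $J$.

**Step 3: comparison on a ray.** We claim that
$$A\ge t^{-1/16}\quad\Longrightarrow\quad T\ge cA^2t^{-13/16}.\tag{12}$$
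Let $\mu=\max_I|g'|$.

Suppose $\mu\ge t^{-1/2}$. Then $A\le Ct\mu$. Since $g''$ is bounded, $|g'|\ge\mu/2$ on a subinterval of $I$ of length $ct^{-1/2}$, which is much longer than $2h$. There the expression in brackets in $T$ is at least $(t-1)\mu-C\ge t\mu/2$. Hence $T\ge cA^2t^{-1/2}$.

Suppose $\mu<t^{-1/2}$. Taylor's formula for $g'$ with step $t^{-1/4}$ gives $|g''|\le Ct^{-1/4}$ on $I$. Consequently $|\zeta'|\le Ct^{3/4}$ on $I$. At some point of $[t-h,t+h]$ we have $|\zeta|\ge3A/4$. Therefore $|\zeta|\ge A/2$ on an interval of length $ct^{-13/16}$ to the left of that point. This length is again much larger than $2h$, and on the interval the bracket in $T$ is at least $A/4$. This proves (12).

Thus $A^2\le Ct^{13/16}T+t^{-1/8}$ on every ray. Integrating over $\omega$ (summing over $\omega=\pm1$ if $m=1$) and summing over $y$, we obtain
$$K_m\le Ct^{-3/16}J+Ct^{m-2-1/8}.$$
The proof is complete. □

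## 5. Fluctuations of the estimate

Put $\pi_{iy}=p_y(X^i)$ and $e_{iy}=\mathbb I\{Y^i=y\}-\pi_{iy}$. Define
$$Q_L=\frac1n\sum_{i,y}\frac1{\pi_{iy}}\Bigl(-\frac1k\sum_{j\in N_i}e_{iy}e_{jy}+\frac1{2k^2}\sum_{j,l\in N_i,\ j\ne l}e_{jy}e_{ly}\Bigr).$$
Clearly $\mathsf EQ_L=0$. We use two known facts.

- Almost surely each index belongs to at most $Ck$ of the sets $N_i$, where $C$ depends only on $D$ [10, Corollary 6.1].
- For a square integrable function $F$ of independent observations, $\operatorname{Var}F\le\sum_j\mathsf E(F-F^{-j})^2$, where $F^{-j}$ is any square integrable function not depending on observation $j$ (the Efron–Stein inequality [2, Section 3.1]).

**Lemma 6.** *If $0<\theta<1$ and $\theta\le4/D$, then $\operatorname{Var}(\widehat H_L-\ell_n-Q_L)\le Cn^{-1}(k^{-2}+\varepsilon^\theta)$.*

*Proof.* Set
$$\delta_{iy}=\frac1{k\pi_{iy}}\sum_{j\in N_i}e_{jy},\qquad s_{iy}=\frac1{k\pi_{iy}}\Bigl(1+\sum_{j\in N_i}(\pi_{jy}-\pi_{iy})\Bigr),\qquad u_{iy}=\delta_{iy}+s_{iy}.$$
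Then $\widehat H_L-\ell_n=-n^{-1}\sum_{i,y}(\pi_{iy}+e_{iy})\log(1+u_{iy})$, and $\sum_y\pi_{iy}u_{iy}=|M|/k$.

Write $\log(1+u)=u-u^2/2+g(u)$, so that $g'(u)=u^2/(1+u)$. Expanding gives
$$\widehat H_L-\ell_n=-\frac{|M|}k+Q_L+\frac1n\sum_{i,y}e_{iy}h_{iy}+\frac1n\sum_if_i,$$
where $h_{iy}=u_{iy}^2/2-s_{iy}$ and
$$f_i=-g(u_{iY^i})+\sum_y\Bigl(\pi_{iy}\delta_{iy}s_{iy}+\frac{\pi_{iy}s_{iy}^2}2+\frac1{2k^2\pi_{iy}}\sum_{j\in N_i}e_{jy}^2\Bigr).$$

Take $i=1$ and drop the indices. Let $\|\cdot\|_\nu$ be the $L^\nu$ norm conditional on $(X,Y^1,r)$, and put $\lambda=k^{-1}+r^2$. The sums over $N_1$ have i.i.d. terms. Moreover $|\pi_{jy}-\pi_{1y}|\le Cr$ for $j\in N_1$, and $|\eta_y|\le\mathcal Er^2$. The Marcinkiewicz–Zygmund inequality and $rk^{-1/2}\le\lambda$ give, for each fixed integer $\nu\ge2$,
$$\|\delta\|_\nu\le\mathcal Ek^{-1/2},\qquad\|s\|_\nu\le\mathcal E\lambda,\qquad\|u\|_\nu\le\mathcal E\lambda^{1/2},\qquad\|(1+u)^{-1}\|_\nu\le\mathcal E.\tag{13}$$
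The last bound follows from $\mathsf E(\mathrm{Bin}(k,\bar p)+1)^{-\nu}\le\nu!\,(k\bar p)^{-\nu}$. By Lemma 1, $\mathsf E\,\mathcal E\lambda^2\le C(k^{-2}+\varepsilon^\theta)$. So it suffices to bound the variances of the last two terms of the expansion by $n^{-1}\mathsf E\,\mathcal E\lambda^2$.

*The sum with $h$.* Fix $y$ and omit it. Let $h_i^{(j)}$ be the conditional expectation of $h_i$ given everything except $Y^j$. Since $h_i$ does not depend on $Y^i$, for $i\ne j$ we have
$$\mathsf E\,e_ie_jh_ih_j=\mathsf E\,e_ie_j(h_i-h_i^{(j)})(h_j-h_j^{(i)}).$$
Therefore
$$\mathsf E\Bigl(\sum_ie_ih_i\Bigr)^2\le n\,\mathsf Eh_1^2+n\,\mathsf E\sum_{j\in N_1}(h_1-h_1^{(j)})^2 .$$
A change of $Y^j$ leaves $s$ fixed and moves $u$ by at most $\mathcal E/k$. Thus $|h_1-h_1^{(j)}|\le\mathcal Ek^{-1}(|u|+k^{-1})$. By (13), the right-hand side is at most $n\,\mathsf E\,\mathcal E\lambda^2$.

*The sum with $f$.* Let $f_i^{-j}$ be computed after deleting observation $j$. It differs from $f_i$ only if $j\in N_i$. The two facts above and the Cauchy–Schwarz inequality give
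$$\operatorname{Var}\sum_if_i\le Cn\Bigl(\mathsf Ef_1^2+k^2\,\mathsf E\max_{j\in N_1}(f_1-f_1^{-j})^2\Bigr).$$
Deleting $j\in N_1$ replaces it by the $(k+1)$-th neighbor. This moves $\delta$ and $u$ by at most $\mathcal E/k$, and $s$ by at most $\mathcal Er/k$. It changes $1+u$ by a factor between $1/2$ and $2$. Hence
$$k|f_1-f_1^{-j}|\le\mathcal E\sum_y\Bigl(\frac{u_{1y}^2+k^{-2}}{1+u_{1y}}+|s_{1y}|+r|\delta_{1y}|+\frac1k\Bigr).$$
By (13), the conditional $L^2$ norm of this bound is at most $\mathcal E\lambda$. The same holds for $f_1$, because $|g(u)|\le|u|^3\max\{1,(1+u)^{-1}\}$. □

We now state the central limit theorem of de Jong [7, Proposition 3.2]. Let $W=\sum_{i<j}W_{ij}$, where $W_{ij}=W_{ji}$ is a function of the $i$-th and $j$-th of $n$ independent variables and has zero conditional mean given either one. Suppose that the sums of
$$\mathsf EW_{ij}^4,\qquad \mathsf EW_{ij}^2W_{il}^2,\qquad \mathsf EW_{ij}W_{jl}W_{lh}W_{hi}$$
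over distinct indices are $o((\operatorname{Var}W)^2)$. Then $W/\sqrt{\operatorname{Var}W}$ is asymptotically standard normal.

**Lemma 7.** *For every $L$, $\mathsf EQ_L^2=O(1/(nk))$. The variables $\sqrt{nk}\,Q_L$, $L\supset S$, converge jointly in law to independent $N(0,\sigma^2_{|L|})$ variables.*

*Proof.* Write $nQ_L=\sum_{i<j}W_{ij}$, where $W_{ij}=\sum_ya_{ijy}e_{iy}e_{jy}$ and
$$a_{ijy}=-\frac{\mathbb I\{j\in N_i\}}{k\pi_{iy}}-\frac{\mathbb I\{i\in N_j\}}{k\pi_{jy}}+\sum_{l:\ i,j\in N_l}\frac1{k^2\pi_{ly}}.$$
Let $\bar a_{ij}$ be the sum over $y$ of the absolute values of these three terms, so that $|W_{ij}|\le\bar a_{ij}$. Put $\Pi_i=\sum_y1/\pi_{iy}$. By (1), $\Pi_i$ has moments of all orders.

The bound on the number of sets $N_l$ containing a given index yields
$$k\sum_j\bar a_{ij}^2\le C\Bigl(\Pi_i^2+\frac1k\sum_{l:\ i\in N_l}\Pi_l^2\Bigr).$$
Consequently, for any set $I$ of indices,
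$$\frac kn\sum_{i\in I}\sum_j\bar a_{ij}^2\le C\Bigl(\frac{|I|}n\Bigr)^{1/2}\Bigl(\frac1n\sum_l\Pi_l^4\Bigr)^{1/2}.\tag{14}$$
The $W_{ij}$ are uncorrelated, so (14) proves the first assertion.

For the second, let $\mathsf E'$ denote expectation given all $d$ features of all observations. Call $i$ *central* if its full feature vector has norm at most $T$. By (14), the other indices make an arbitrarily small contribution to the normalized conditional variances and covariances when $T$ is large. So fix $T$.

*Variances.* By Chernoff's bound, the union bound and (2), with probability tending to one all the $k$-nearest neighbor balls have $\gamma$-mass $(1+o(1))\varepsilon$. If such a ball has radius $r_l$ and meets $B(0,T)$, it contains a ball of radius $\min\{r_l,1\}$ inside $B(0,T+2)$. Hence $r_l=O(\varepsilon^{1/D})$, and more precisely $v_Dr_l^D\varphi(X^l)=(1+o(1))\varepsilon$.

For central $i$ put $z_{ij}=(X^j-X^i)(\varphi(X^i)/\varepsilon)^{1/D}$. The same bounds show that, for each fixed cube $\mathcal C$, the ratio $|\{j:z_{ij}\in\mathcal C\}|/k$ tends in probability to the volume of $\mathcal C$, uniformly in central $i$. It follows that
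$$k\pi_{iy}a_{ijy}=-(2\chi-\chi*\chi)(z_{ij})+o(1)$$
uniformly in central $i$ and in $j$, apart from $o(k)$ indices $j$ for each $i$. These exceptions have $z_{ij}$ near the boundary of the ball, and for them the left-hand side is $O(1)$. Also $a_{ijy}=0$ when $\|z_{ij}\|>C$.

When $\|z_{ij}\|\le C$, we have $\pi_{jy}/\pi_{iy}\to1$. Therefore
$$\mathsf E'\Bigl(\sum_y\frac{e_{iy}e_{jy}}{\pi_{iy}}\Bigr)^2=\sum_y(1-\pi_{iy})^2+\sum_{y\ne y'}\pi_{iy}\pi_{iy'}+o(1)=|M|-1+o(1).$$
Thus $k\sum_j\mathsf E'W_{ij}^2\to2\sigma_D^2$ uniformly in central $i$. Letting $T\to\infty$, we get $nk\,\mathsf E'Q_L^2\to\sigma_D^2$ in probability.

*Covariances.* Let $L\ne L'$, and suppose without loss of generality that $L'\setminus L$ is nonempty. Let $i$ be central and let the pair $(i,j)$ have nonzero coefficients for both sets. Then the two points are within $C\varepsilon^{1/|L|}$ in the coordinates $L$, and within $o(1)$ in a coordinate outside $L$. The expected number of such close pairs is $o(n^2\varepsilon)=o(nk)$. Each contributes $O(k^{-2})$ to $n^2\,\mathsf E'Q_LQ_{L'}$. Hence $nk\,\mathsf E'Q_LQ_{L'}\to0$ in probability.

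*Normality.* Condition on the features and take a nonzero linear combination of the forms $nQ_L$. Its variance is of order $n/k$. With probability tending to one, $\max_i\Pi_i\le\Pi:=\exp\{C\sqrt{\log n}\}$. Its terms are then dominated by a symmetric nonnegative matrix $\bar A$ with entries at most $C\Pi/k$ and row sums at most $C\Pi$. Each of de Jong's three sums is, in absolute value, at most
$$C\operatorname{tr}\bar A^4\le Cn\Pi^4/k=o(n^2/k^2),$$
by (2). His theorem and the Cramér–Wold device give the conditional limit. It does not depend on the features, so it also holds unconditionally. □

*Completion of the proof of Theorem 1.* By Lemma 6,
$$\widehat H_L-\ell_n=\mathsf E(\widehat H_L-\ell_n)+Q_L+O_{\mathsf P}(n^{-1/2}k^{-1})+O_{\mathsf P}\bigl((\varepsilon^\theta/n)^{1/2}\bigr).$$
For nonrelevant $L$, Lemmas 3 and 7 and the law of large numbers now give $\widehat H_L\to H(Y|X_L)$ in probability.

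For relevant $L$, include the first remainder together with $Q_L$ in $G_{n,L}/\sqrt{nk}$. Then (a) follows from Lemma 7. For the second remainder, note that $1/n=\varepsilon/k\le\varepsilon^{1+a}$. It is therefore $o_{\mathsf P}(\beta_D)$ if we take $\theta\in(1-a,1)$ for $D\le4$, and $\theta=4/D$ for $D\ge5$. Lemma 3 gives (3). Assertions (b)–(d) were proved in Section 4. □
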